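\documentclass[letterpaper,11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Polymers with signed, complex and matrix weights]{Universality for directed polymers with signed, complex and matrix weights in thin rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study directed polymers in rectangles $(N,N^\alpha)$ whose i.i.d.\ weights are signed numbers, complex numbers or non-commuting matrices, so that paths can cancel. We prove that the logarithm of the norm of the partition function has GUE Tracy--Widom fluctuations and converges to the directed landscape. For scalar weights whose log-modulus is non-constant and has $p>2$ moments, this holds for $\alpha<\frac67(\frac12-\frac1p)$. For matrix weights satisfying Furstenberg's conditions, a moment bound and a non-degeneracy condition, it holds for $\alpha<3/7$. In both cases the weights may take finitely many values. We also consider products of $N$ triangular matrices of size $N^\alpha$ with i.i.d.\ real or complex entries of non-constant modulus. Under moment and weak continuity conditions, their log singular values have GUE statistics at the edge for $\alpha<3/7$ and in the bulk for $\alpha<1/5$.
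\end{abstract}

\maketitle

\section{Introduction}

We show that KPZ universality in thin rectangles does not require the Boltzmann weights to be positive, or even to commute. Auffinger, Baik and Corwin \cite{ABC} obtained the Tracy--Widom law for the free energy of a polymer with general positive weights in such rectangles. We obtain it for sums over paths in which there is destructive interference. No density, symmetry or exact solvability is assumed.

The model is the following. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\ell(A)=\log\max(\|A\|,\|A^{-1}\|)$.

\begin{definition}\label{def:model}
Let $A_v$, $v\in\Z^2$, be independent copies of a random matrix $A\in GL_m(\R)$ with law $\mu$. We assume one of the following two conditions.
\begin{itemize}
\item[(S)] \emph{Similarities.} The matrix $A/\|A\|$ is a.s.\ orthogonal, $\|A\|$ is not a.s.\ constant, and $\E[\ell(A)^p]<\infty$ for some $p>2$.
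\item[(F)] \emph{Furstenberg weights.} The semigroup $\Gamma$ generated by the support of $\mu$ is strongly irreducible (it preserves no finite union of proper nonzero subspaces) and has unbounded image in $PGL_m(\R)$. Moreover $\E[e^{c\ell(A)}]<\infty$ for some $c>0$, and there is no $x\neq0$ for which $Ax$ is a.s.\ constant. In this case we set $p=\infty$.
\end{itemize}
The partition function from $u$ to $v$ is the matrix
\[
Z(u;v)=\sum_{u=v_0,v_1,\dots,v_k=v}A_{v_k}\cdots A_{v_1}A_{v_0},
\]
where the sum runs over up/right lattice paths. We put $Z_{N,n}=Z((1,1);(N,n))$. The constants $\lambda\in\R$ and $\sigma>0$ are defined by the central limit theorem
\[
t^{-1/2}\big(\log\|A_t\cdots A_1\|-\lambda t\big)\Longrightarrow \mathcal N(0,\sigma^2)
\]
for independent copies $A_1,A_2,\dots$ of $A$. This is classical under (S) and is \cite[Theorem 1.1]{BQ1} under (F).
\end{definition}

\begin{rem}
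Real, complex and quaternionic scalars fall under (S) with $m=1,2,4$. Then $\|Z\|$ is the modulus of $Z$, and $\lambda,\sigma^2$ are the mean and variance of $\log|A|$. The model of \cite{ABC} is the case $A=e^{\beta W}$, $p=4$. Condition (S) also covers a polymer in a random non-abelian gauge field. The last requirement in (F) holds, for example, if two matrices in the support of $\mu$ have an invertible difference. In both cases $\mu$ may be finitely supported, and $Z_{N,n}$ may vanish with positive probability; we set $\log0=-\infty$.
\end{rem}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \textup{(S)} or \textup{(F)}. Let $0<\alpha<\frac67(\frac12-\frac1p)$ and $n=\lfloor N^\alpha\rfloor$. Then for every $r\in\R$,
\[
\lim_{N\to\infty}\PP\bigg(\frac{\log\|Z_{N,n}\|-\lambda N-2\sigma\sqrt{Nn}}{\sigma N^{1/2}n^{-1/6}}\le r\bigg)=F_{GUE}(r),
\]
where $F_{GUE}$ is the GUE Tracy--Widom distribution function \cite{TW}. The same holds with $|Z_{N,n}\ee|$ in place of $\|Z_{N,n}\|$, for any fixed unit vector $\ee$.
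\end{theorem}

The limit holds jointly in both endpoints. Put $(x,s)_N=(\lfloor N(s+2xn^{-1/3})\rfloor,\lfloor ns\rfloor)$. For $s<t$, $u=(x,s)_N$ and $v=(y,t)_N$, define
\[
\mathcal L_N(x,s;y,t)=\frac{\log\|Z(u;v)\|-\lambda|v-u|_1-2\sigma\sqrt{Nn}\,\big(t-s+(y-x)n^{-1/3}\big)}{\sigma N^{1/2}n^{-1/6}} .
\]

\begin{theorem}\label{thm:DL}
Under the hypotheses of Theorem \ref{thm:main}, $\mathcal L_N$ converges in law, uniformly on compact subsets of $\{s<t\}$, to the directed landscape of \cite{DOV}.
\end{theorem}

\begin{rem}
The weights $A_v=1/(E-V_v)$ give the forward scattering approximation to the Green function of the Anderson model with potential $V$. The partition function is also an exact Green function. Indeed, $Z$ is the kernel of the inverse of the operator $(\mathsf D\psi)(v)=A_v^{-1}\psi(v)-\psi(v-e_1)-\psi(v-e_2)$ on the rectangle. The self-adjoint operator $\left(\begin{smallmatrix}0&\mathsf D\\ \mathsf D^*&0\end{smallmatrix}\right)$ is a nearest-neighbour Hamiltonian on a piece of the honeycomb lattice, with random hopping on one of the three families of bonds. Theorem \ref{thm:main} describes its zero-energy Green function between opposite corners.
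\end{rem}

Sums over directed paths with random signs were introduced by Nguyen, Spivak and Shklovskii \cite{NSS} to model tunnelling in insulators. Medina, Kardar, Shapir and Wang \cite{MKSW} argued that $\log|Z|$ fluctuates like the free energy of an ordinary polymer, and Somoza, Ortu\~no and Prior \cite{SOP} found the Tracy--Widom law numerically in strongly localized systems. On the rigorous side, Derrida, Evans and Speer \cite{DES} computed the free energy for complex weights on a tree. Solvable models with positive definite matrix weights appear in \cite{ABO}.

For positive weights, the closest results are those of Baik and Suidan \cite{BS} and Bodineau and Martin \cite{BM} at zero temperature, and \cite{ABC} at positive temperature. McKeown and Zhang \cite{MZ} obtained the directed landscape for last passage percolation near the axis, and \cite{GRSZ} treats random walks in random environment. Our range of $\alpha$ is that of \cite{BM}. It gives the exponent $3/14$ of \cite{ABC} when $p=4$, and $3/7$ when $p=\infty$. At $\alpha=3/7$ a term of order $n$ in the centering becomes as large as the fluctuations. We do not treat thicker rectangles, nor pure phases $|A|=1$, for which $\sigma=0$.

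\medskip

A partition function in a thin rectangle is also an entry of a long product of triangular transfer matrices. For triangular matrices with independent entries we can describe all the singular values of the product, provided that the entries have a weak continuity property. Let $\Lambda_1\ge\dots\ge\Lambda_n$ be the eigenvalues of an $n\times n$ GUE matrix with density proportional to $e^{-\operatorname{tr}H^2/2}$.

\begin{theorem}\label{thm:tri}
Let $a$ be a real or complex random variable such that, for every $q<\infty$,
\[
\E[(\log^+|a|)^q]<\infty\qquad\text{and}\qquad\sup_{z\in\C}\E[(\log^-|a-z|)^q]<\infty .
\]
Suppose that $\log|a|$ has mean $\lambda$ and variance $\sigma^2>0$. Let $0<\alpha<1$ and $n=\lfloor N^\alpha\rfloor$. Let $g_1,\dots,g_N$ be $n\times n$ lower triangular matrices whose entries on and below the diagonal are independent copies of $a$. Let $s_1\ge\dots\ge s_n$ be the singular values of $g_N\cdots g_1$, and put $x_i=(\log s_i-\lambda N)/(\sigma\sqrt N)$. For every $\e>0$ there is a coupling under which, with probability tending to one,
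\begin{equation}\label{eq:tri}
\Big|\sum_{i=1}^k(x_i-\Lambda_i)\Big|\le knN^{-1/2+\e}\qquad\text{for all }1\le k\le n.
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] The empirical measure of the $x_i/\sqrt n$ converges in probability to the semicircle law.
\item[(b)] If $\alpha<3/7$, then for each $k$ the vector $(n^{1/6}(x_i-2\sqrt n))_{i\le k}$ converges in law to the top $k$ points of the GUE Airy point process.
\item[(c)] If $\alpha<1/5$ and $|E|<2$, the points $\frac1{2\pi}\sqrt{n(4-E^2)}\,(x_i-E\sqrt n)$ converge in law to the GUE sine process.
\end{itemize}
\end{theorem}

The theorem applies to real Gaussian or uniform entries, so real matrices produce the statistics of the unitary class. For products of full Gaussian matrices with $N\gg n$ the picture is different: the log singular values have Gaussian fluctuations about well separated deterministic positions \cite{HP}.

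\medskip

We prove Theorems \ref{thm:main} and \ref{thm:DL} by coupling each row to a Brownian motion. This method goes back to Glynn and Whitt \cite{GW} and is the one used in \cite{BS,BM,ABC}. In those works the coupling suffices because the free energy is a Lipschitz function of the rows; see \cite[Lemma 2.1]{ABC}. That property fails here, since a change in one weight can make $Z$ vanish. Our main task is to show that cancellation costs very little in each row. The limiting model is the following.

\begin{definition}
Let $B_j$, $j\in\Z$, be independent two-sided standard Brownian motions. For $s\le t$ and $i\le j$ the Brownian last passage time is
\[
L((s,i);(t,j))=\max_{s=\tau_{i-1}\le\tau_i\le\dots\le\tau_j=t}\ \sum_{k=i}^j\big(B_k(\tau_k)-B_k(\tau_{k-1})\big).
\]
Given an integer $w\ge1$, let $L'$ be defined in the same way from $B_j'(t)=B_j(t+jw)$. For $u=(s,i)$ write $u'=(s-iw,i)$. The fields $L$ and $L'$ have the same law.
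\end{definition}

Theorems \ref{thm:main} and \ref{thm:DL} rest on two propositions, proved in Section \ref{sec:proofs}. The first compares the polymer with $L$ and $L'$.

\begin{proposition}\label{prop:compare}
Assume \textup{(S)} or \textup{(F)}, with $\lambda=0$. Fix $\e\in(0,\frac1{10})$ and a unit vector $\ee$. Let $n=n(N)\le N$ and $w=\lceil N^\e\rceil$. The weights can be coupled with the Brownian motions so that, with probability tending to one,
\[
\sigma L'(u';v')-nN^{\frac1p+4\e}\le\log|Z(u;v)\ee|\le\log\|Z(u;v)\|\le\sigma L(u;v)+nN^{\frac1p+4\e}
\]
for all lattice points $u=(s,i)$ and $v=(t,j)$ of $[1,N]\times[1,n]$ with $i\le j$ and $t-s\ge(j-i)w$.
\end{proposition}

The lower bound comes from the second proposition, a small ball estimate for the recursion that $Z$ satisfies along a row. It is essential that the estimate needs only a lower bound on the inputs $y_t$, which will be the partition functions in the row below.

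\begin{proposition}\label{prop:ball}
Assume \textup{(S)} or \textup{(F)}, and let $D>0$. There is $w_0=w_0(\mu,D)$ with the following property. Let $w\ge w_0$ and $\theta\ge1$. Let $X_0,z,y_1,\dots,y_w\in\R^m$ be deterministic, with $|y_t|\ge1$ for all $t$. Define $X_t=A_t(X_{t-1}+y_t)$, where the $A_t$ are independent with law $\mu$. Then
\[
\PP\Big(|X_w-z|\le e^{-w^2\theta},\ \max_{t\le w}\ell(A_t)\le\theta\Big)\le w^{-D}.
\]
\end{proposition}

The terms of $X_w$ are strongly dependent, so Littlewood--Offord inequalities do not apply directly. We condition on the small ball event instead. An entropy argument then produces two measures such that almost every block of the recursion nearly carries the first to the second, and we show that no such measures exist. Measures with deterministic images are the classical obstruction in the work of Furstenberg \cite{Fur} and Ledrappier \cite{Led}, and in the non-stationary theory of Gorodetski and Kleptsyn \cite{GK}. Under (S) we exclude them using the familiar conflict between exponential growth and almost invariance; compare \cite{CSC}.

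\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:DL}]
Replacing $A$ by $e^{-\lambda}A$ subtracts $\lambda(|v-u|_1+1)$ from $\log\|Z(u;v)\|$. Since $n=o(N^{1/2}n^{-1/6})$, we may assume $\lambda=0$. By the hypothesis on $\alpha$ we can choose $\e$ so small that
\begin{equation}\label{eq:small}
nN^{\frac1p+4\e}=o(N^{1/2}n^{-1/6})\qquad\text{and}\qquad n^{5/3}w=o(N).
\end{equation}

By \cite{Bar,GTW}, a Brownian last passage time across $n$ rows and a time interval of length $T$ has the law of $\sqrt T\Lambda_1$. Take $u=(1,1)$ and $v=(N,n)$ in Proposition \ref{prop:compare}. The upper bound has $T=N-1$ and the lower bound has $T=N-1-(n-1)w$. In both cases \eqref{eq:small} gives
\[
2\sqrt{Tn}-2\sqrt{Nn}=O(n^{3/2}wN^{-1/2})=o(N^{1/2}n^{-1/6}).
\]
Since $n^{1/6}(\Lambda_1-2\sqrt n)$ converges to $F_{GUE}$, both bounds have this limit after rescaling. Theorem \ref{thm:main} follows.

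For Theorem \ref{thm:DL}, fix a compact set. After a translation, the corresponding endpoints lie in a rectangle with sides $O(N)$ and $O(n)$, to which we apply Proposition \ref{prop:compare}. Center and scale $\sigma L(u;v)$ and $\sigma L'(u';v')$ as in the definition of $\mathcal L_N$. Rounding, and passing from $u,v$ to $u',v'$, move the coordinates $x,y$ by $O(n^{4/3}w/N)$ and the rescaled centering by $O(n^{5/3}w/N)$. Both tend to zero. By \cite[Theorem 1.5]{DOV}, each of the two rescaled fields therefore converges to the directed landscape.

Any joint subsequential limit $(\mathcal L,\mathcal L')$ satisfies $\mathcal L'\le\mathcal L$, by Proposition \ref{prop:compare} and \eqref{eq:small}. The two fields are continuous and have the same law, so they are equal. Hence the rescaled upper and lower bounds differ by $o(1)$ in probability, uniformly on the compact set, and $\mathcal L_N$ has the same limit.
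\end{proof}

\section{Proofs}\label{sec:proofs}

We first deduce Proposition \ref{prop:compare} from Proposition \ref{prop:ball}. We then prove Proposition \ref{prop:ball} and Theorem \ref{thm:tri}. Positive constants $C,c$ may change from line to line.

\subsection{Proof of Proposition \ref{prop:compare}}

Write $\Pi_t=A_t\cdots A_1$ for a product of i.i.d.\ matrices. We use four known results. In (i)--(iii), the semigroup $\Gamma$ is strongly irreducible and $\ell(A)$ has an exponential moment. Recall that $\Gamma$ is \emph{proximal} if the closure of $\R\Gamma$ contains a matrix of rank one.

\begin{itemize}
\item[(i)] \cite[Lemma 4.13]{BQ1} There are $r\ge1$ and a strongly irreducible proximal representation $\rho$, which is a subquotient of $\wedge^r\R^m$, such that $C^{-1}\|g\|^r\le\|\rho(g)\|\le C\|g\|^r$ for all $g\in\Gamma$.
\item[(ii)] \cite[Lemma 14.11]{BQ2} If $\Gamma$ is proximal, there are $c,l_0$ such that, for $t\ge l\ge l_0$ and all unit vectors $x,f$, we have $\PP(|\langle f,\Pi_tx\rangle|<e^{-l}|\Pi_tx|)\le e^{-cl}$.
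\item[(iii)] \cite{CDM} If $\Gamma$ is proximal, $x$ is a unit vector and $q<\infty$, there is a coupling with a standard Brownian motion $B$ such that $\log|\Pi_tx|-\lambda t-\sigma B(t)=o(t^{1/q})$ a.s.
\item[(iv)] \cite{Sak} Let $S$ be a centered random walk whose steps have variance $\sigma^2$ and a finite moment of order $q>2$. For each $N$ there is a coupling with $\E\max_{t\le N}|S(t)-\sigma B(t)|^q\le CN$, where $C$ does not depend on $N$.
\end{itemize}

\begin{lemma}\label{lem:vector}
Suppose that \textup{(S)} holds, or that $\Gamma$ is strongly irreducible and $\ell(A)$ has an exponential moment. Then for all $t\ge0$, $l>0$ and $x\in\R^m$,
\[
\PP\big(|\Pi_tx|<e^{-l}\|\Pi_t\|\,|x|\big)\le Ce^{-cl}.
\]
\end{lemma}

\begin{proof}
Under (S) we have $|\Pi_tx|=\|\Pi_t\||x|$. In the other case we may assume that $|x|=1$ and that $l$ is a large integer.

Suppose first that $\Gamma$ is proximal. The transposed semigroup is then proximal and strongly irreducible. If $t\ge l$, apply (ii) to it and to each basis vector $e_i$. Outside an event of probability $me^{-cl}$,
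\[
|\Pi_tx|\ge\max_i|\langle x,\Pi_t^{\mathsf T}e_i\rangle|\ge e^{-l}\max_i|\Pi_t^{\mathsf T}e_i|\ge m^{-1}e^{-l}\|\Pi_t\|.
\]
If $t<l$, then $|\Pi_tx|\ge\|\Pi_t\|\exp(-2\sum_{k\le l}\ell(A_k))$, and the sum is at most $Cl$ outside an event of probability $e^{-cl}$. Rescaling $l$ gives the claim.

In general, take $\rho$ from (i). In characteristic zero, exterior powers of an irreducible representation are completely reducible. So there is an equivariant surjection $\varpi$ from $\wedge^r\R^m$ onto the space of $\rho$. The vectors $x$ with $\varpi(x\wedge\cdot)=0$ form a proper invariant subspace, which must be zero. By compactness, for each unit vector $x$ there is a unit vector $\zeta\in\wedge^{r-1}\R^m$ with $|\varpi(x\wedge\zeta)|\ge c$. By the proximal case, outside an event of probability $Ce^{-cl}$,
\[
ce^{-l}\|\Pi_t\|^r\le|\rho(\Pi_t)\varpi(x\wedge\zeta)|\le C|\Pi_tx|\,\|\Pi_t\|^{r-1}.\qedhere
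\]
\end{proof}

Let $\Pi_j(s,t)=A_{(t,j)}\cdots A_{(s+1,j)}$ be the product along row $j$, with $\Pi_j(s,s)=I$. We collect the errors in this row into the variable
\[
\Theta_j=1+\max_{1\le t\le N}\ell(A_{(t,j)})+\sup_{0\le s\le t\le N}\Big|\log\|\Pi_j(\lfloor s\rfloor,\lfloor t\rfloor)\|-\sigma\big(B_j(t)-B_j(s)\big)\Big|.
\]

\begin{lemma}\label{lem:coupling}
In the setting of Proposition \ref{prop:compare}, there is a coupling under which $\sum_{j=1}^n\Theta_j\le nN^{\frac1p+\e}$ with probability tending to one.
\end{lemma}

\begin{proof}
Under (S), $\log\|\Pi_j(s,t)\|$ is the increment of a random walk. Apply (iv) with $q=p$, independently in each row. The largest value of $\ell$ in a row has mean $O(N^{1/p})$, and so does the largest oscillation of $B_j$ on a unit interval in $[0,N]$. Hence $\E\Theta_j\le CN^{1/p}$, and Markov's inequality applies.

Under (F), join the rows into one i.i.d.\ sequence by setting $A_{(j-1)N+t}=A_{(t,j)}$. Take $\rho$ from (i), fix a unit vector $x$ in its space, and let $S(t)=r^{-1}\log|\rho(\Pi_t)x|$. By (i) and Lemma \ref{lem:vector} for $\rho$, the variables $S(t)-\log\|\Pi_t\|$ are tight. So $S$ has drift $0$ and asymptotic variance $\sigma^2$. Since $Nn\le N^2$, (iii) gives a Brownian motion $B$ such that
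\[
\max_{t\le Nn}|S(t)-\sigma B(t)|\le N^{\e/2}
\]
with probability tending to one. The processes $B_j(t)=B((j-1)N+t)-B((j-1)N)$, $0\le t\le N$, are independent Brownian motions. We extend them independently to $\R$.

The vector $\rho(\Pi_s)x$ is independent of $A_t\cdots A_{s+1}$. Thus (i), Lemma \ref{lem:vector} for $\rho$ and a union bound show that, with probability tending to one,
\[
\big|S(t)-S(s)-\log\|A_t\cdots A_{s+1}\|\big|\le N^{\e/2}\qquad\text{for all }s\le t\le Nn .
\]
With probability tending to one, the same bound holds for every $\ell(A_t)$ and every unit-time oscillation of $B$ in this range. Hence $\max_j\Theta_j\le CN^{\e/2}$.
\end{proof}

The upper bound in Proposition \ref{prop:compare} is now immediate. A path that enters row $k$ at column $\tau_{k-1}$ and leaves it at column $\tau_k$ collects the factor $\Pi_k(\tau_{k-1}-1,\tau_k)$. The log-norm of this factor is at most $\sigma(B_k(\tau_k)-B_k(\tau_{k-1}))+2\Theta_k$. There are at most $N^n$ paths, so
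\begin{equation}\label{eq:upper}
\log\|Z(u;v)\|\le\sigma L(u;v)+2\sum_{k=1}^n\Theta_k+n\log N .
\end{equation}

For the lower bound, given $u=(s,i)$ write $X_k(t)=Z(u;(t,k))\ee$, which is zero for $t<s$. For $t\ge s$,
\begin{equation}\label{eq:rec}
X_i(t)=\Pi_i(s-1,t)\ee,\qquad X_k(t)=A_{(t,k)}\big(X_k(t-1)+X_{k-1}(t)\big)\quad(k>i).
\end{equation}
The next lemma says that the contribution of any window of length $w$ survives in the row above.

\begin{lemma}\label{lem:survive}
With probability tending to one, the following holds for all $u=(s,i)$ in the rectangle, all $i<k\le n$, and all integers $r\ge s$ and $r+w\le T\le N$:
\[
|X_k(T)|\ge e^{-4w^2\Theta_k}\,\|\Pi_k(r+w,T)\|\,\min_{r<t\le r+w}|X_{k-1}(t)| .
\]
\end{lemma}

\begin{proof}
Fix $u,k,r,T$ and an integer $1\le\theta\le N^2$. Condition on the weights in the rows below $k$. Then $\beta=\min_{r<t\le r+w}|X_{k-1}(t)|$ is deterministic, and we may assume $\beta>0$. By \eqref{eq:rec},
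\[
X_k(T)=\Pi X+z,\qquad X=X_k(r+w),\quad\Pi=\Pi_k(r+w,T).
\]
Here $X$ depends on the weights of row $k$ up to column $r+w$, and $(\Pi,z)$ depends on the later ones. Let $G$ be the event that $\ell(A_{(t,k)})\le\theta$ for $r<t\le r+w$, and let
\[
F=G\cap\big\{|\Pi X+z|\le e^{-2w^2\theta}\beta\|\Pi\|\big\}.
\]
We remove $z$ by decoupling, as in \cite{CTV}. Let $\tilde X$ be obtained from an independent copy of the weights of row $k$ up to column $r+w$. The Cauchy--Schwarz inequality and then Lemma \ref{lem:vector} give
\begin{align*}
\PP(F)^2&\le\PP\big(G,\ |\Pi(X-\tilde X)|\le2e^{-2w^2\theta}\beta\|\Pi\|\big)\\
&\le Ce^{-cw}+\PP\big(G,\ |X-\tilde X|\le2e^{w-2w^2\theta}\beta\big).
\end{align*}
In the last term, condition on $\tilde X$ and $X_k(r)$, and divide the recursion \eqref{eq:rec} by $\beta$. Proposition \ref{prop:ball} bounds this term by $w^{-D}$, for any fixed $D$ and large $N$.

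There are at most $N^7$ choices of $(u,k,r,T,\theta)$. If $D>14/\e$, then with probability tending to one none of the events $F$ occurs. Now take $\theta=\lceil\Theta_k\rceil\le2\Theta_k$. This is at most $N^2$ on the event of Lemma \ref{lem:coupling}, and $G$ holds for this value.
\end{proof}

By Lemma \ref{lem:vector} and a union bound, we may also assume that
\begin{equation}\label{eq:first}
|X_i(T)|\ge e^{-w}\|\Pi_i(s-1,T)\|\qquad\text{for all }u=(s,i)\text{ and }s\le T\le N .
\end{equation}

Let $u=(s,i)$ and $v=(t,j)$ be as in the proposition. Let $\tau_{i-1}\le\dots\le\tau_j$ attain the maximum in $L'(u';v')$, and put $r_k=\lfloor\tau_k\rfloor+kw$. Then
\[
r_{i-1}+w=s,\qquad r_{k-1}+w\le r_k,\qquad r_j=t .
\]
The shift in the definition of $L'$ has thus left a window $(r_k,r_k+w]$ between the segments used in rows $k$ and $k+1$. Set
\[
\beta_{i-1}=1,\qquad\beta_k=\min_{r_k<T\le r_k+w}|X_k(T)|\quad(i\le k<j),\qquad\beta_j=|X_j(t)| .
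\]
Adding one factor at either end of $\Pi_k$ changes its log-norm by at most $\Theta_k$. Using \eqref{eq:first} for $k=i$, and Lemma \ref{lem:survive} with $r=r_{k-1}$ for $k>i$, we obtain
\begin{align*}
\log\beta_k&\ge\log\beta_{k-1}+\log\|\Pi_k(r_{k-1}+w,r_k)\|-5w^2\Theta_k\\
&\ge\log\beta_{k-1}+\sigma\big(B_k'(\tau_k)-B_k'(\tau_{k-1})\big)-6w^2\Theta_k .
\end{align*}
Summing over $k$ gives $\log|Z(u;v)\ee|\ge\sigma L'(u';v')-6w^2\sum_k\Theta_k$. Together with \eqref{eq:upper} and Lemma \ref{lem:coupling}, this proves Proposition \ref{prop:compare}. \qed

\subsection{Proof of Proposition \ref{prop:ball}}

Let $\mathcal E$ be the event in the statement, and suppose that $\PP(\mathcal E)>w^{-D}$. We derive a contradiction for large $w$. All constants depend only on $\mu$ and $D$. Put
\[
\delta=e^{-(w^2-w)\theta},\qquad\eta=w^{-1/5}.
\]

Fix a block length $K\ge2$, to be chosen below in terms of $\mu$. Given a time $s$ and a block of matrices $\xi=(a_1,\dots,a_K)$, let $g_\xi$ be the affine map obtained by applying $x\mapsto a_l(x+y_{s+l})$ for $l=1,\dots,K$ in turn. Its linear part is $\Pi_\xi=a_K\cdots a_1$.

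\begin{lemma}\label{lem:entropy}
For large $w$ there are a time $0\le s\le w-K$, probability measures $\pi,\pi'$ on $\R^m$, and a set $\mathcal G$ of blocks with $\mu^{\otimes K}(\mathcal G)\ge1-5\eta$, such that:
\begin{itemize}
\item[(a)] For each $\xi\in\mathcal G$ we have $\max_l\ell(a_l)\le\theta$, and there is a coupling of $X\sim\pi$ and $Y\sim\pi'$ with $\PP(|g_\xi X-Y|\le\delta)\ge1-2\eta$.
\item[(b)] There is a set $\mathcal S$ of at most $w^{D+1}$ points with $\pi\{x:\operatorname{dist}(x,\mathcal S)>2\delta\}\le1/w$.
\end{itemize}
\end{lemma}

\begin{proof}
Run the recursion backwards from $z$, setting $Y_w=z$ and $Y_{t-1}=A_t^{-1}Y_t-y_t$. Then $X_t$ is a function of $A_1,\dots,A_t$, and $Y_t$ is a function of $A_{t+1},\dots,A_w$. Since $X_w-z=A_w\cdots A_{t+1}(X_t-Y_t)$, on $\mathcal E$ we have $|X_t-Y_t|\le\delta$ for every $t$.

Let $\QQ=\PP(\cdot\mid\mathcal E)$. Its relative entropy satisfies $H(\QQ\mid\PP)\le D\log w$. Consider the $\lfloor w/K\rfloor$ disjoint blocks $\xi=(A_{s+1},\dots,A_{s+K})$ with $s=0,K,2K,\dots$. The chain rule, applied once forwards and once backwards, gives
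\[
\sum_{\text{blocks}}\Big[H\big(\QQ_{\mathrm{past},\xi}\mid\QQ_{\mathrm{past}}\otimes\mu^{\otimes K}\big)+H\big(\QQ_{\xi,\mathrm{future}}\mid\mu^{\otimes K}\otimes\QQ_{\mathrm{future}}\big)\Big]\le2D\log w .
\]
Here subscripts denote marginals, and ``past'' and ``future'' mean all the matrices before and after the block. Choose a block whose term is $O(w^{-1}\log w)$. Let $\pi$ and $\pi'$ be the $\QQ$-laws of $X_s$ and $Y_{s+K}$. By Pinsker's inequality, for large $w$ the $\QQ$-laws of $(\xi,X_s)$ and $(\xi,Y_{s+K})$ are within total variation distance $\eta^2$ of $\mu^{\otimes K}\otimes\pi$ and $\mu^{\otimes K}\otimes\pi'$, respectively.

Let $\pi_\xi$ and $\pi'_\xi$ be the conditional $\QQ$-laws of $X_s$ and $Y_{s+K}$ given $\xi$. The distances $d_{TV}(\pi_\xi,\pi)$ and $d_{TV}(\pi'_\xi,\pi')$ each have $\QQ$-mean at most $2\eta^2$. Let $\mathcal G$ consist of the blocks for which both distances are at most $\eta$, $\max_l\ell(a_l)\le\theta$, and $|g_\xi X_s-Y_{s+K}|\le\delta$ holds conditionally almost surely. The last two requirements hold $\QQ$-a.s. Hence $\QQ(\xi\in\mathcal G)\ge1-4\eta$, and $\mu^{\otimes K}(\mathcal G)\ge1-5\eta$. For $\xi\in\mathcal G$, glue the conditional law of $(X_s,Y_{s+K})$ to maximal couplings of $\pi_\xi$ with $\pi$ and of $\pi'_\xi$ with $\pi'$. This proves (a).

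For (b), let $\mathcal H=\{x:\PP(|Y_s-x|\le\delta)\ge w^{-D-1}\}$. Under $\PP$ the variables $X_s$ and $Y_s$ are independent, so $\PP(\mathcal E,\ X_s\notin\mathcal H)\le w^{-D-1}$. Therefore $\pi(\mathcal H^c)\le1/w$. Let $\mathcal S$ be a maximal subset of $\mathcal H$ with mutual distances greater than $2\delta$. The $\delta$-balls around its points are disjoint, so $|\mathcal S|\le w^{D+1}$.
\end{proof}

We now rule out the conclusion of Lemma \ref{lem:entropy} under each hypothesis. We write $\mathsf B(x,r)$ for a closed ball.

\medskip\noindent\emph{The case \textup{(F)}.} The idea is to follow the difference of two independent samples, which evolves linearly. It is typical both for $\Pi_\xi$ and for $\Pi_\xi^{-1}$, and this forces it to be very small.

Let $\lambda'$ be the top Lyapunov exponent of the law of $A^{-1}$. Furstenberg's theorem \cite{Fur} gives $\lambda+\lambda'>0$. Lemma \ref{lem:vector} applies to the laws of both $A$ and $A^{-1}$. Combining it with the law of large numbers for the norms, we can fix $K\ge2$ and $\kappa,\kappa'>0$ with $\kappa\kappa'\ge2$ such that, for every $x\in\R^m$,
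\[
\PP\big(|\Pi_Kx|<\kappa|x|\big)\le\tfrac1{20},\qquad\PP\big(|\Pi_K^{-1}x|<\kappa'|x|\big)\le\tfrac1{20}.
\]
Apply Lemma \ref{lem:entropy} with this $K$. Let $U$ be the difference of two independent samples from $\pi$, and let $U'$ be the same for $\pi'$. By Fubini's theorem, for large $w$ there is $\xi\in\mathcal G$ with
\[
\PP\big(|\Pi_\xi U|<\kappa|U|\big)+\PP\big(|\Pi_\xi^{-1}U'|<\kappa'|U'|\big)\le\tfrac15 .
\]
Realize $U$ and $U'$ using two independent copies of the coupling in (a) for this $\xi$. With probability at least $\frac45-4\eta\ge\frac34$, neither of the two events above occurs and $|\Pi_\xi U-U'|\le2\delta$. In that case
\[
2|U|\le\kappa\kappa'|U|\le\kappa'|U'|+2\kappa'\delta\le|\Pi_\xi^{-1}U'|+2\kappa'\delta\le|U|+Ce^{K\theta}\delta .
\]
Hence there is a point $x$ with $\pi(\mathsf B(x,Ce^{K\theta}\delta))\ge\frac34$. By (a), for \emph{every} $\xi\in\mathcal G$ the ball $\mathsf B(g_\xi x,Ce^{2K\theta}\delta)$ has $\pi'$-measure greater than $\frac12$. Any two such balls meet, so
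\begin{equation}\label{eq:close}
|g_\xi x-g_{\tilde\xi}x|\le Ce^{2K\theta}\delta\qquad\text{for all }\xi,\tilde\xi\in\mathcal G .
\end{equation}

We now use the last requirement in (F). If $\tilde A$ is an independent copy of $A$, that requirement and compactness of the unit sphere give $c>0$ with
\[
\PP\big(|(A-\tilde A)v|\ge c|v|\big)\ge c\qquad\text{for all }v\in\R^m .
\]
Sample $\xi$ from $\mu^{\otimes K}$. Let $v_1=x+y_{s+1}$ and $v_2=a_1v_1+y_{s+2}$ be the vectors to which $a_1$ and $a_2$ are applied in computing $g_\xi x$. Take $l=1$ if $|v_1|\ge\frac12e^{-\theta}$, and $l=2$ otherwise. Since $|y_{s+2}|\ge1$, in either case $|v_l|\ge\frac12e^{-\theta}$ whenever $\xi\in\mathcal G$.

Let $\tilde\xi$ be obtained from $\xi$ by resampling $a_l$. With probability at least $c-10\eta>0$, both blocks lie in $\mathcal G$ and $|(a_l-\tilde a_l)v_l|\ge c|v_l|$. Then
\[
|g_\xi x-g_{\tilde\xi}x|=|a_K\cdots a_{l+1}(a_l-\tilde a_l)v_l|\ge\tfrac c2e^{-K\theta}.
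\]
For large $w$ this contradicts \eqref{eq:close}, uniformly in $\theta\ge1$.

\medskip\noindent\emph{The case \textup{(S)}.} Here we find two contractions with different fixed points that almost preserve $\pi$. Their orbits are too large to be compatible with (b).

Take $K=2$, so that $g_{a,b}(x)=b(a(x+y_{s+1})+y_{s+2})$. Since $\|A\|$ is not constant, there is $c>0$ such that an independent copy $\tilde A$ satisfies $\PP(\|\tilde A\|\le e^{-c}\|A\|)\ge c$. For large $w$ we have $c^2>15\eta$. So there are $a,\tilde a,b,\tilde b$ with
\[
(a,b),\ (\tilde a,b),\ (a,\tilde b)\in\mathcal G,\qquad\|\tilde a\|\le e^{-c}\|a\|,\qquad\|\tilde b\|\le e^{-c}\|b\| .
\]
The maps $f_1=g_{a,b}^{-1}g_{\tilde a,b}$ and $f_2=g_{a,b}^{-1}g_{a,\tilde b}$ are affine similarities with ratios in $[e^{-2\theta},e^{-c}]$. Their fixed points are
\[
o_1=-y_{s+1}\qquad\text{and}\qquad o_2=-y_{s+1}-a^{-1}y_{s+2},
\]
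at distance $\Delta\ge e^{-\theta}$.

By gluing two of the couplings in (a), for $i=1,2$ we can couple $X,X'\sim\pi$ so that $|f_iX-X'|\le2e^{2\theta}\delta$ with probability at least $1-4\eta$. The $f_i$ are contractions, so these errors at most add up under composition. By (b), every composition $h$ of at most $r$ of the maps $f_1,f_2$, where $r\ge1$, satisfies
\begin{equation}\label{eq:invariant}
\pi\big\{x:\operatorname{dist}(hx,\mathcal S)>4re^{2\theta}\delta\big\}\le4r\eta+1/w .
\end{equation}

Fix an integer $q$ with $e^{-cq}\le\frac1{10}$, and put $h_i=f_i^q$. The maps $h_1$ and $h_2$ send $\mathsf B(o_1,2\Delta)$ into its subsets $\mathsf B(o_1,\frac2{10}\Delta)$ and $\mathsf B(o_2,\frac3{10}\Delta)$, which are at distance $\frac12\Delta$. Let $R=\lceil\log^2w\rceil$, and for $\omega\in\{1,2\}^R$ let $h_\omega=h_{\omega_1}\circ\dots\circ h_{\omega_R}$. Looking at the first position where two words differ, we get
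\begin{equation}\label{eq:separated}
|h_\omega(o_1)-h_{\omega'}(o_1)|\ge\tfrac12e^{-\theta-2qR\theta}\qquad\text{for }\omega\ne\omega' .
\end{equation}

The point $o_1$ may be very far from the support of $\pi$. We therefore write it as an affine combination of $\pi$-typical points. Let $\chi$ be the characteristic polynomial of the linear part of $h_1$, and write $\chi(\zeta)/\chi(1)=\sum_{l=0}^mc_l\zeta^l$. Its roots have modulus at most $\frac1{10}$, so $\sum_lc_l=1$ and $\sum_l|c_l|\le(11/9)^m$. The Cayley--Hamilton theorem gives $o_1=\sum_lc_lh_1^l(x)$ for every $x$. Affine maps preserve affine combinations, so
\begin{equation}\label{eq:CH}
h_\omega(o_1)=\sum_{l=0}^mc_l\,h_\omega h_1^l(x)\qquad\text{for every }x\in\R^m .
\end{equation}

Apply \eqref{eq:invariant} with $r=q(R+m)$. For large $w$ its right side is less than $1/(m+1)$. Thus for each $\omega$ there is an $x$ such that all $m+1$ points $h_\omega h_1^l(x)$ are within $4re^{2\theta}\delta$ of $\mathcal S$. By \eqref{eq:CH}, each $h_\omega(o_1)$ is within $CRe^{2\theta}\delta$ of the set $c_0\mathcal S+\dots+c_m\mathcal S$. This set has at most $w^{(D+1)(m+1)}<2^R$ elements. Two distinct words therefore satisfy
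\[
|h_\omega(o_1)-h_{\omega'}(o_1)|\le CRe^{2\theta}\delta .
\]
For large $w$ this contradicts \eqref{eq:separated}, uniformly in $\theta\ge1$. The proof of Proposition \ref{prop:ball} is complete. \qed

\subsection{Proof of Theorem \ref{thm:tri}}

Rescale $a$ so that $\lambda=0$. Put $M=g_N\cdots g_1$, $\theta=N^{\e/2}$ and $W_{t,j}=\log|g_t(j,j)|$. Use (iv), with $q$ large, to couple the diagonal entries to independent Brownian motions $B_1,\dots,B_n$. With probability tending to one, every entry on or below the diagonal has log-modulus in $[-\theta,\theta]$, and
\[
\Big|\sum_{1\le l\le t}W_{l,j}-\sigma B_j(t)\Big|\le\theta\qquad\text{for all }j\le n\text{ and real }t\in[0,N].
\]
Call this event $\Omega$.

Let $L_k$ be the supremum of $\sum_{b=1}^k\int_0^NdB_{\phi_b(t)}(t)$ over nondecreasing right-continuous step functions $\phi_1<\dots<\phi_k$ from $[0,N]$ to $\{1,\dots,n\}$. Each integral means the sum of the Brownian increments over the intervals of constancy. We use the identity
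\begin{equation}\label{eq:greene}
(L_k)_{k\le n}\overset{d}{=}\big(\sqrt N(\Lambda_1+\dots+\Lambda_k)\big)_{k\le n};
\end{equation}
see \cite{BJ,OY} and, for this form, \cite{Dou}. Since $s_1\cdots s_k=\|\wedge^kM\|$, the bound \eqref{eq:tri} will follow if we show that, with probability tending to one,
\begin{equation}\label{eq:wedge}
\big|\log\|\wedge^kM\|-\sigma L_k\big|\le Ckn\theta\qquad\text{for all }k\le n .
\end{equation}

By a \emph{family} we mean an unordered collection of $k$ nondecreasing sequences $\gamma_b:\{0,\dots,N\}\to\{1,\dots,n\}$ that take distinct values at each time. There are at most $(N+2)^{kn}$ families. By the Cauchy--Binet and Leibniz formulas, the minor of $M$ with column set $J$ and row set $J'$ equals
\begin{equation}\label{eq:minor}
\sum_{\gamma:J\to J'}\pm\prod_{b=1}^k\prod_{t=1}^Ng_t\big(\gamma_b(t),\gamma_b(t-1)\big).
\end{equation}
Each term has at most $kn$ off-diagonal factors. Define the energy of a family by $H(\gamma)=\sum_{b,t}W_{t,\gamma_b(t-1)}$. Let $H_k$ be the largest energy of a family from $\{1,\dots,k\}$ to $\{n-k+1,\dots,n\}$.

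Sorting the values of a family at each time gives a family with $\gamma_1<\dots<\gamma_k$ and the same energy. We may then reset its values at times $0$ and $N$ to the two extreme sets, which on $\Omega$ changes the energy by at most $2k\theta$. A sorted family defines step functions $\phi_b(t)=\gamma_b(\lfloor t\rfloor)$. Conversely, sampling step functions at integer times gives a sorted family. Each path has at most $n$ intervals of constancy, so on $\Omega$,
\begin{equation}\label{eq:energy}
|H_k-\sigma L_k|\le Ckn\theta,\qquad\max_\gamma H(\gamma)\le H_k+2k\theta .
\end{equation}
On $\Omega$ each term of \eqref{eq:minor} has modulus at most $e^{H(\gamma)+2kn\theta}$. Summing over all families proves the upper bound in \eqref{eq:wedge}.

For the lower bound, condition on the diagonal entries. Let $P$ be the minor \eqref{eq:minor} between the two extreme sets, viewed as a polynomial in the off-diagonal entries. It is affine in each variable. Its terms have distinct monomials, since the initial set and the off-diagonal entries used determine the family. Moreover, if $g_t(i,j)$ is given degree $i-j$, then every monomial has degree $k(n-k)$. So no monomial of $P$ divides another.

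Choose a family between the extreme sets with energy $H_k$. Let $\xi_1,\dots,\xi_r$, with $r\le kn$, be its off-diagonal entries, and put $P_l=\partial_{\xi_l}\cdots\partial_{\xi_1}P$. By the previous paragraph, $P_r$ is up to sign the product of the diagonal entries used by this family. Hence $\log|P_r|\ge H_k-kn\theta$ on $\Omega$. Also $P_{l-1}=\xi_lP_l+R_l$, where $P_l$ and $R_l$ do not involve $\xi_l$. Therefore, for every $q$,
\[
\PP\big(|P_{l-1}|<e^{-\theta}|P_l|\big)\le\sup_z\PP\big(|a-z|<e^{-\theta}\big)\le C_q\theta^{-q}.
\]
Take a union bound over the at most $n^3$ pairs $(k,l)$. With probability tending to one, for all $k$,
\[
\log\|\wedge^kM\|\ge\log|P|\ge H_k-2kn\theta .
\]
With \eqref{eq:energy} this proves \eqref{eq:wedge}. By \eqref{eq:greene}, it proves \eqref{eq:tri}.

Finally, statements (a)--(c) are classical for the $\Lambda_i$; see \cite{AGZ}. By \eqref{eq:tri}, $|x_i-\Lambda_i|\le2inN^{-1/2+\e}$. For small $\e$ this is $o(n^{-1/6})$ for fixed $i$ when $\alpha<3/7$, and it is $o(n^{-1/2})$ uniformly in $i$ when $\alpha<1/5$. This gives (b) and (c).

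For (a), interpolate $k/n\mapsto n^{-3/2}\sum_{i\le k}x_i$ linearly to a concave function on $[0,1]$. By \eqref{eq:tri} it differs from its GUE counterpart by at most $N^\e\sqrt{n/N}$, which tends to zero for small $\e$. Convergence of concave functions implies convergence of their derivatives wherever the limit is differentiable. These derivatives are the quantile functions of the empirical measures, so (a) follows. \qed

\end{document}
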